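\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of the $O^*(1.3298^n)$ Bound for\\ Max Hamming Distance X3SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An X3SAT formula consists of clauses with at most three literals, and a
solution must make exactly one literal of each clause true. Hoi, Jain and
Stephan showed that, for a formula with $n$ variables, the largest Hamming
distance between two solutions can be computed in time $O^*(1.3298^n)$ and
polynomial space, together with the number of pairs of solutions at each
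distance. Their proof combines a long case analysis with a theorem on the
bisection width of cubic graphs. We give a short, self-contained proof of the
same result, with the slightly smaller base $1.3287$. Read the clauses as
equations modulo $2$ and let $d$ be the dimension of their solution space.
For a connected formula, one algorithm takes time $O^*(2.619^d)$, another
takes time $O^*(2^{n-2d})$, and the better of the two gives the bound. The
proof makes no use of the recent subexponential counting algorithms, which
are asymptotically faster.
\end{abstract}

\section{Introduction}

In the exact satisfiability problem (XSAT) one is given a set of clauses and
looks for a \emph{solution}, an assignment under which every clause has exactly
one true literal. X3SAT is the case of at most three literals per clause. The
Max Hamming Distance problem asks how diverse the solutions are: what is the
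largest number of variables on which two of them disagree? Throughout, $n$ is
the number of variables and $O^*(\cdot)$ hides a factor polynomial in $n$ and
the length of the formula.

Questions of this kind were studied by Crescenzi and Rossi \cite{CR02}. For
XSAT, Dahll\"of \cite{Dah05} obtained the bound $O^*(1.8348^n)$ and Hoi and
Stephan \cite{HS19} obtained $O^*(1.4983^n)$. For X3SAT, Fu, Zhou and Yin
\cite{FZY12} obtained $O^*(1.6760^n)$, which Hoi, Jain and Stephan
\cite{HJS19} lowered to $O^*(1.3298^n)$. The last algorithm also counts the
pairs of solutions at each distance and needs only polynomial space. Since
October 2026, preprints refuting the Exponential Time Hypothesis
\cite{Ope26,Cla26,MP26,Gas26} have given general counting algorithms from
which a subexponential bound follows; see Remark~\ref{rem:eth}.

The purpose of this paper is to give a simple proof of the result of Hoi, Jain
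and Stephan, including the counts and the space bound. We count the pairs of
solutions of an X3SAT formula at each distance deterministically, in time
$O^*(2^{0.41n})\subseteq O^*(1.3287^n)$ and polynomial space
(Theorem~\ref{thm:main}). The only tool taken for granted is Gaussian
elimination.

Several ingredients are known. The polynomial which records the counts is from
\cite{HJS19}. Mandr\`a, Guerreschi and Aspuru-Guzik \cite{MGA16} relaxed exact
clauses to parity equations, and Zhuang and Chen \cite{ZC26} maintain these
equations while branching. Dahll\"of \cite{Dah05} enumerated the sets on which
two solutions may differ, using that such a set meets each clause in zero or
two variables. Jansen and Pieterse \cite{JP19} sparsified formulas by keeping a
basis of the equations, and Schuh \cite{Sch18} used the total number of true
literals to study XSAT. The reductions in Proposition~\ref{prop:graph} are
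those of Scott and Sorkin \cite{SS09}, and the character sum in
Proposition~\ref{prop:large} is the one behind the MacWilliams identity
\cite{Mac63}. What is new, to our knowledge, is the pair of opposing bounds in
the dimension of the parity system, which removes the need for a local case
analysis. Section~\ref{sec:compare} relates the proof to the other approaches.

\section{Basic Approach}\label{sec:basic}

Let $\phi$ be an X3SAT formula and view assignments as vectors in $\F^n$.
Following \cite{HJS19}, we compute the \emph{HD-polynomial}
\[
  H(u)=\sum_{x,y\text{ solutions of }\phi}u^{\dist(x,y)},
\]
where $\dist$ is the Hamming distance. The coefficient of $u^k$ counts the
ordered pairs of solutions at distance $k$. So $H=0$ if there is no solution,
and otherwise the degree of $H$ is the maximum distance.

We make two assumptions without loss of generality. First, every clause has
one, two or three literals, on distinct variables. Indeed, for literals $a,b$
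we can replace $(a,a,b)$ by $(\neg a)$ and $(b)$, replace $(a,\neg a,b)$ by
$(\neg b)$, and drop $(a,\neg a)$; the clause $(a,a)$ and the empty clause give
$H=0$. Second, $\phi$ is \emph{connected}, meaning that its \emph{incidence
graph}, which joins each clause to its variables, is connected. This is no
loss, as $H$ is the product of the HD-polynomials of the components. Let $m$ be
the number of clauses.

For a formula $\psi$, let the \emph{parity space} $A(\psi)$ consist of the
assignments which make an odd number of literals true in every clause. A
clause $C$ on the variables $x_i$, $i\in V_C$, thus imposes one equation
\[
  \sum_{i\in V_C}x_i=b_C\qquad\text{over }\F ,
\]
where $b_C$ is one plus the number of negated literals of $C$. Hence $A(\psi)$
is empty or an affine space, and it contains all solutions of $\psi$. Write
$A=A(\phi)$. If $A$ is empty then $H=0$, so assume that it is not and put
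$d=\dim A$.

Let $w(x)$ be the number of literal occurrences in $\phi$ which $x$ makes true.
For $x\in A$ each clause has one or three true literals. Therefore
\begin{equation}\label{eq:weight}
  w(x)\ge m\ \text{ for all }x\in A,\quad
  \text{with equality exactly when $x$ is a solution.}
\end{equation}

If $d$ is small, we can go through all $2^d$ possible differences of two
solutions. If $d$ is large, then $A$ is defined by only $n-d$ clauses, and their
incidence graph is close to a tree. By \eqref{eq:weight}, the other clauses
matter only through $w$, which is a sum of contributions of single variables.

\begin{example}
Take the clauses $(x_1,x_2,x_3)$, $(x_1,x_4,x_5)$, $(x_2,x_4,x_6)$ and
$(x_3,x_5,x_6)$. The solutions are $100001$, $010010$ and $001100$, so
$H=3+6u^4$. The fourth equation is the sum of the first three, and $d=3$. The
fourth clause is nevertheless not redundant: the point $001011\in A$ solves
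the first three clauses only. Test \eqref{eq:weight} rejects this point,
because it has $w=6>4=m$.
\end{example}

\section{Algorithm for Computing the HD-Polynomial}

Let $\gamma=(1+\sqrt5)/2$, so that $\gamma^2=\gamma+1<2.619$. On a formula
$\phi$ satisfying the two assumptions of Section~\ref{sec:basic}, the algorithm
proceeds as follows.
\begin{enumerate}
\item Compute $A$ by Gaussian elimination. If $A$ is empty, return $0$.
\item If $d\le 0.295\,n$, compute $H$ in time $O^*(\gamma^{2d})$ (Case 1).
\item Otherwise, compute $H$ in time $O^*(2^{n-2d})$ (Case 2).
\end{enumerate}

\subsection{Case 1: Small Dimension}

We first count single solutions and then pairs.

\begin{proposition}\label{prop:single}
Let $\psi$ be an X3SAT formula whose parity space is nonempty and has dimension
$k$. The solutions of $\psi$ can be counted in time $O^*(\gamma^k)$ and
polynomial space.
\end{proposition}

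\begin{proof}
We count recursively the solutions in a nonempty affine subspace
$B\subseteq A(\psi)$, starting from $B=A(\psi)$. Let $j=\dim B$. Test by
Gaussian elimination whether some clause $(a,b,c)$ has $a=b=c=1$ at some point
of $B$. If not, all $2^j$ points of $B$ are solutions. If so, each solution in
$B$ lies in exactly one of
\[
  B_0=B\cap\{a=0\},\qquad B_1=B\cap\{a=1,\ b=0\},
\]
and we add the counts of those which are nonempty. Both miss a point of $B$, so
the dimension drops in each call. If both are nonempty, then
$B_1\subsetneq B\cap\{a=1\}\subsetneq B$ and so $\dim B_1\le j-2$. Since
$\gamma^{j-1}+\gamma^{j-2}=\gamma^j$, the recursion has depth at most $j$ and,
by induction, at most $\gamma^j$ leaves.
\end{proof}

\begin{proposition}\label{prop:small}
For $\phi$ as in Section~\ref{sec:basic}, $H$ can be computed in time
$O^*(\gamma^{2d})$ and polynomial space.
\end{proposition}

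\begin{proof}
Let $K=\{x+y:x,y\in A\}$ be the solution space of the homogeneous equations.
Gaussian elimination gives a set $I$ of $d$ free variables: each assignment to
$I$ extends to exactly one point of $A$ and to exactly one point of $K$. Let
$N(z)$ be the number of $x$ such that $x$ and $x+z$ are both solutions. Then
\begin{equation}\label{eq:diff}
  H(u)=\sum_{z\in K}N(z)\,u^{\dist(0,z)} .
\end{equation}

Fix $z\in K$ and let $D$ be the set of variables on which $z$ is $1$. Every
clause has zero or two variables in $D$. A clause lying entirely inside or
entirely outside $D$ is solved by $x$ if and only if it is solved by $x+z$. Any
other clause has the form $(a,b,c)$ with just $a,b$ over $D$. It is solved by
both $x$ and $x+z$ if and only if the values of its literals under $x$ satisfy
$a+b+c=1=(1-a)+(1-b)+c$ in the integers, that is, $a+b=1$ and $c=0$. Replace
each such clause by $(a,b)$ and $(\neg c)$.

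The new formula has $N(z)$ solutions, and its parity space is contained in $A$.
It splits into a formula $\psi_1$ over $D$ and a formula $\psi_2$ over the other
variables. If $A(\psi_1)$ or $A(\psi_2)$ is empty, then $N(z)=0$; suppose that
neither is. All clauses of $\psi_1$ have two literals, so $\psi_1$ has exactly
$|A(\psi_1)|$ solutions. For a fixed $p\in A(\psi_1)$ we have
$\{p\}\times A(\psi_2)\subseteq A$, so a point of $A(\psi_2)$ is determined by
its values on $I\setminus D$. Hence $\dim A(\psi_2)\le|I\setminus D|$, and
Proposition~\ref{prop:single} applied to $\psi_2$ gives $N(z)$ in time
$O^*(\gamma^{|I\setminus D|})$.

As $z$ runs through $K$, the set $I\setminus D$ runs once through the subsets
of $I$. Adding the terms of \eqref{eq:diff} one at a time therefore takes
polynomial space and, up to a polynomial factor, time
$\sum_{J\subseteq I}\gamma^{|J|}=(1+\gamma)^d=\gamma^{2d}$.
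\end{proof}

\subsection{Case 2: Large Dimension}

The \emph{cycle number} of a connected simple graph $G=(V,E)$ is
$c(G)=|E|-|V|+1\ge0$. Let $S$ be a set of four \emph{states}. Suppose that each
vertex $v$ has a table $f_v\colon S\to R$ and each edge $vv'$ has a table
$f_{vv'}\colon S\times S\to R$, where $R$ is a commutative ring. Put
\[
  Z=\sum_{\sigma\in S^V}\ \prod_{v\in V}f_v(\sigma_v)
    \prod_{vv'\in E}f_{vv'}(\sigma_v,\sigma_{v'}).
\]

\begin{proposition}\label{prop:graph}
For connected $G$, the sum $Z$ can be computed with $2^{c(G)}|V|^{O(1)}$ steps
and ring operations, storing $|V|^{O(1)}$ ring elements at a time.
\end{proposition}

\begin{proof}
If $G$ has one vertex, add the four entries of its table. Otherwise let $v$ be
a leaf of a spanning tree. Then $G-v$ is connected and
$c(G-v)=c(G)-\deg v+1$.

If $\deg v\le2$, multiply the tables of $v$ and its edges and sum over the
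state of $v$. The result is a table on the one or two neighbours of $v$. Delete
$v$ and multiply the result into the table of the neighbour, or into that of
the edge between the two neighbours; if this edge is absent, first insert it
with the constant table $1$. This preserves $Z$ and does not increase the cycle
number.

If $\deg v\ge3$, branch on the state of $v$. Once it is fixed, $f_v$ is a
constant factor and the table of each edge $vv'$ can be multiplied into
$f_{v'}$. This leaves four sums on $G-v$, and $c(G-v)\le c(G)-2$.

Each step removes a vertex, and each path of the recursion branches at most
$c(G)/2$ times. So the depth is at most $|V|$ and there are at most
$4^{c(G)/2}=2^{c(G)}$ leaves.
\end{proof}

\begin{proposition}\label{prop:large}
For connected $\phi$ as in Section~\ref{sec:basic}, $H$ can be computed in time
$O^*(2^{n-2d})$ and polynomial space.
\end{proposition}

\begin{proof}
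Mark one variable. While some variable is unmarked, connectivity provides a
clause with both a marked and an unmarked variable; select it and mark its
variables. Each selected clause has a variable which is absent from the earlier
ones, so their equations are linearly independent. Select further clauses to
obtain $r=n-d$ independent equations. As $A$ is nonempty, these define $A$. The
incidence graph $G$ of the $n$ variables and the $r$ selected clauses is
connected, and
\[
  c(G)\le 3r-(n+r)+1=n-2d+1 .
\]

Write $w(x)=\sum_i w_i(x_i)$, where $w_i(1)$ and $w_i(0)$ count the positive
and the negative occurrences of the $i$-th variable in the \emph{whole} of
$\phi$. Take $S=\F^2$ and $R=\mathbb{Z}[t,u]$. Denote the state of the $i$-th
variable by $(x_i,y_i)$ and that of a selected clause $C$ by $(\alpha,\beta)$.
Use the tables
\[
  f_i=t^{\,w_i(x_i)+w_i(y_i)}\,u^{\dist(x_i,y_i)},\qquad
  f_C=(-1)^{(\alpha+\beta)b_C},\qquad
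  f_{iC}=(-1)^{\alpha x_i+\beta y_i}.
\]
For fixed $x$ and $y$, the sum over the state of $C$ is
\[
  \sum_{\alpha,\beta}f_C\prod_{i\in V_C}f_{iC}
  =\Bigl(1+(-1)^{b_C+\sum_{i\in V_C}x_i}\Bigr)
   \Bigl(1+(-1)^{b_C+\sum_{i\in V_C}y_i}\Bigr).
\]
This is $4$ if both $x$ and $y$ satisfy the equation of $C$, and $0$ otherwise.
Hence
\[
  Z=4^r\sum_{x,y\in A}t^{\,w(x)+w(y)}\,u^{\dist(x,y)} ,
\]
and by \eqref{eq:weight} the coefficient of $t^{2m}$ in $Z$ is $4^rH(u)$.

Compute $Z$ by Proposition~\ref{prop:graph}. Every polynomial which arises is a
sum, over states of some of the vertices, of products containing at most one
entry of each original table. So its degree is at most $6m$ in $t$ and at most
$n$ in $u$, and its coefficients have absolute value at most $4^{n+r}$. Thus
each ring operation takes polynomial time and space.
\end{proof}

\subsection{Overall Complexity of the Algorithm}

\begin{theorem}\label{thm:main}
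Given an X3SAT formula with $n$ variables, one can compute deterministically,
in time $O^*(2^{0.41n})\subseteq O^*(1.3287^n)$ and polynomial space, the number
of ordered pairs of solutions at Hamming distance $k$ for every
$k=0,1,\ldots,n$. In particular, within these bounds one can find the maximum
Hamming distance between two solutions or report that there is no solution.
\end{theorem}

\begin{proof}
By Section~\ref{sec:basic}, it suffices to treat a connected formula which
repeats no variable within a clause and has $A\ne\emptyset$. If
$d\le0.295\,n$, use Proposition~\ref{prop:small}; since $\log_2\gamma<0.6943$,
we have $\gamma^{2d}\le\gamma^{0.59n}\le2^{0.41n}$. Otherwise $n-2d<0.41\,n$,
and we use Proposition~\ref{prop:large}.
\end{proof}

\section{Comparing with Known Methods}\label{sec:compare}

The following remarks are not needed for Theorem~\ref{thm:main}.

\begin{remark}
The algorithm of \cite{HJS19} rewrites two copies of the formula while keeping
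their structure the same. Its first phase has seven rules. The sixth has three
subcases for nearly isolated sets of variables, and the seventh rests on a
classification of clause neighbourhoods into five configurations. Its second
phase applies the bisection theorem of Monien and Preis \cite{MP06}
recursively. In the proof above, the only graph theory is the count
$c(G)\le n-2d+1$ and the fact that a spanning tree has a leaf.
\end{remark}

\begin{remark}\label{rem:wht}
If exponential space is allowed, the proof becomes shorter still, as the
following argument replaces all of Case 1. Fix $p\in A$, and for $y\in K$ let
$g(y)$ be $1$ if $p+y$ is a solution and $0$ otherwise. Then
$N(z)=\sum_{y\in K}g(y)g(y+z)$ is a convolution on $K\cong\F^d$. The fast
Walsh--Hadamard transform gives all its values, and so $H$ by \eqref{eq:diff},
in time and space $O^*(2^d)$. Austrin, Bercea, Goswami, Limaye and Srinivasan
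\cite{ABGLS24} use this convolution on the whole cube $\F^n$. Since
$\min(d,n-2d)\le n/3$, combining it with Proposition~\ref{prop:large} gives
time $O^*(2^{n/3})\subseteq O^*(1.26^n)$.
\end{remark}

\begin{remark}\label{rem:eth}
Gaspers \cite[Theorem 1]{Gas26}, following \cite{Cla26}, shows that the
partition function of $O(n)$ ring-valued constraints of bounded arity on $n$
variables with bounded domains can be computed with $O(2^{\varepsilon n})$
operations, for every fixed $\varepsilon>0$. An X3SAT formula can be reduced to
at most $n+1$ clauses without changing its solutions \cite{JP19}, and then $H$
is such a partition function over $\mathbb{Z}[u]$. Chen, Jiang and Zhu
\cite{CJZ26} use the same reduction in counting single XSAT solutions in
subexponential time. This route is asymptotically much faster than
Theorem~\ref{thm:main}, but it passes through a refutation of the Exponential
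Time Hypothesis. In \cite{Gas26} that takes a low-rank decomposition of a
crossing test, a second-moment grouping lemma and an iterated amplification on
grids.
\end{remark}

\section{Conclusion and Future Work}

The bound of Hoi, Jain and Stephan follows from a trade-off in one parameter,
the dimension of the parity space. A small dimension leaves few differences
between solutions, and a large dimension leaves few independent clauses. We do
not know whether an equally direct argument handles Case 1 in time $O^*(2^d)$
and polynomial space. Such an argument would give the bound of
Remark~\ref{rem:wht} in polynomial space as well.

\end{document}
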